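# The optimal distribution-free rate for Tukey quantile regions at almost every level

Claude

*Autonomous unpublished manuscript*

**Abstract**

The halfspace (Tukey) quantile regions of an arbitrary distribution on $\mathbb R^d$ are estimated from an iid sample. At almost every level, the sample regions converge in Hausdorff distance at rate $n^{-1/(d+1)}$ in probability. For $d\ge2$ no estimator guarantees a faster rate, even for compactly supported distributions with a density. At almost every level the volume of the sample region is nevertheless asymptotically normal, possibly with variance zero, at rate $n^{-1/2}$. Strongly-consistent confidence regions attain the Hausdorff rate up to an iterated logarithm.

*Keywords:* Multivariate quantiles; Halfspace depth; Strongly-consistent estimators; Confidence regions; Hausdorff distance; Minimax rates

## 1. Introduction

This article asks how accurately the quantiles of a distribution $P$ on $\mathbb R^d$ can be recovered from iid observations $X_1,X_2,\dots$ when nothing is known about $P$. Following Tukey (1975), the *depth* of a point and the *$\beta$-quantile region* are

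$$f_P(x)=\inf\{P(H):H\text{ a closed halfspace containing }x\},$$

$$D_P(\beta)=\{x:f_P(x)\ge\beta\},\qquad\beta\in(0,1).$$

These regions are compact, convex and nested, and they are nonempty for $\beta\le1/(d+1)$ (Rousseeuw and Ruts, 1999). For $d=1$, $D_P(\beta)$ is the interval from the smallest $\beta$-quantile to the largest $(1-\beta)$-quantile.

On the line, Gilat and Hill (1996) found confidence intervals which eventually contain the quantile interval, and converge to it, for every distribution. In $\mathbb R^d$ their four requirements on an estimator are that it be:

*permutation-invariant* (a symmetric function of the sample);
*linear* (equivariant under invertible affine maps);
*distribution-free* (defined without reference to $P$);
*sample-ranged* (contained in the convex hull of the sample).

They also obtained a rate which needs no assumption on the distribution. For any prescribed $c<\frac12$, their intervals can be tuned to have error $O(n^{-c})$ a.s. *at Lebesgue almost every level*. No such rate can hold at every level.

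Let $P_n$ be the empirical distribution. Write $f,D$ for $f_P,D_P$, and $f_n,D_n$ for $f_{P_n},D_{P_n}$. Let $\lambda$ be Lebesgue measure, $B$ the closed unit ball, and $\rho$ the Hausdorff distance, with $\rho(\emptyset,\emptyset)=0$ and $\rho(\emptyset,K)=\infty$ for $K\ne\emptyset$.

The classical estimator of $D(\beta)$ is $D_n(\beta)$. Its consistency is well understood (Donoho and Gasko, 1992; Dyckerhoff, 2016), but the known rates depend on regularity of $P$. Nolan (1992) proved a central limit theorem for its boundary under smoothness and uniqueness assumptions. Brunel (2019) obtained the Hausdorff rate $n^{-1/2}$ when the distribution functions of the projections of $P$ grow at least linearly near their quantiles, uniformly in the direction. Ilienko, Molchanov and Turin (2023) proved laws of the iterated logarithm, and for the Hausdorff distance they assume that $f$ is continuously differentiable near the boundary of the region, with nonvanishing gradient there.

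The rate of Gilat and Hill rests on the almost everywhere differentiability of monotone functions. That argument does not carry over directly, since a nested family of planar convex sets can have infinite length in the Hausdorff metric (Bolte et al., 2010).

The purpose here is to determine the rate which holds for all distributions at almost every level. In Hausdorff distance it is exactly $n^{-1/(d+1)}$. In volume it is $n^{-1/2}$, and a central limit theorem holds with no assumption on $P$. Confidence regions will be required to converge in the sense of Gilat and Hill.

**Definition.** Random sets $C_n$ are *strongly-consistent* confidence regions for $D(\beta)$ if, with probability one, $C_n\supset D(\beta)$ for all large $n$ and $\limsup C_n=\liminf C_n=D(\beta)$ as sets.

## 2. Main theorems and examples

**Definition.** For $n\ge3$ let $a_n=\sqrt{(\log\log n)/n}$ and

$$D_n^*(\beta)=D_n\big(\max\{\beta-a_n,\,1/n\}\big).$$

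**Theorem 1.** *The regions $D_n^*(\beta)$ are permutation-invariant, linear, distribution-free and sample-ranged. They are strongly-consistent for every distribution $P$ on $\mathbb R^d$ and every $\beta\in(0,1)$. Moreover:*

*(i) for every $P$ and almost every $\beta\in(0,1)$,*

$$\rho(D_n(\beta),D(\beta))=O_P\big(n^{-1/(d+1)}\big),\qquad \rho(D_n^*(\beta),D(\beta))=O\Big(\Big(\frac{\log\log n}{n}\Big)^{1/(d+1)}\Big)\ \text{a.s.};$$

*(ii) there is a constant $C_d$ such that, for every $n$ and every $P$ supported in $B$,*

$$E\int_0^{1/(d+1)}\rho(D_n(\beta),D(\beta))\,d\beta\le C_d\,n^{-1/(d+1)}.$$

The next theorem, which is the principal result, shows that no method improves on this rate. An *estimator* $\hat D_n(\beta)$ is any compact set which depends measurably on $(X_1,\dots,X_n,\beta)$.

**Theorem 2.** *Fix $d\ge2$ and $\beta_0\in(0,\frac12)$. There are an interval $J$ with $\beta_0$ in its interior and a constant $c>0$, both depending only on $d$ and $\beta_0$, with the following properties.*

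*(i) Let $r_n>0$ satisfy $\liminf n^{1/(d+1)}r_n=0$. Then there are sample sizes $n_1<n_2<\cdots$ such that, for every sequence of estimators, some absolutely continuous $P$ supported in $B$ satisfies*

$$\rho(\hat D_{n_k}(\beta),D(\beta))/r_{n_k}\to\infty\quad\text{a.s., for almost every }\beta\in J.$$

*(ii) For every $n$ and every estimator, some absolutely continuous $P$ supported in $B$ satisfies*

$$E\int_J\rho(\hat D_n(\beta),D(\beta))\,d\beta\ge c\,n^{-1/(d+1)}.$$

*If $\beta_0<1/(d+1)$, then $J$ may be taken inside $(0,1/(d+1))$.*

**Remarks.** Thus for $d\ge2$, some estimator has error $O_P(r_n)$ for every $P$ at almost every level if and only if $\liminf n^{1/(d+1)}r_n>0$. The minimax integrated risk over distributions on $B$ also has exact order $n^{-1/(d+1)}$. In the plane this is a cube-root rate.

Informally, a convex body can be dismantled by removing about $h^{-(d+1)/2}$ caps of height $h$, one at a time. If the caps disappear at equally spaced levels, then an uncertainty of $n^{-1/2}$ in the level leaves a cap of height $n^{-1/(d+1)}$ undecided. The work in Theorem 2 is to make the quantile regions of one probability distribution behave in this way at infinitely many scales.

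The densities constructed there are unbounded, and the best rate for bounded densities is not determined here. It is also left open whether strongly-consistent regions need the iterated logarithm in Theorem 1(i) when $d\ge2$.

Errors measured by volume behave quite differently.

**Definition.** A point $x$ is *regular* if exactly one open halfspace with $x$ on its boundary has probability at most $f(x)$, and this halfspace, denoted $H_x$, has probability exactly $f(x)$.

**Theorem 3.** *Let $P$ be any distribution on $\mathbb R^d$. For almost every $\beta\in(0,1)$ there is a finite measure $\mu_\beta$, carried by the regular points of depth $\beta$, such that every continuous $\varphi:\mathbb R^d\to\mathbb R$ satisfies*

$$\int\varphi\,d\mu_\beta=-\frac d{d\beta}\int_{D(\beta)}\varphi\,d\lambda,\tag{1}$$

*and the following hold.*

*(i) With $\psi(y)=\int\varphi(x)1\{y\in H_x\}\,\mu_\beta(dx)$,*

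$$\int_{D_n(\beta)}\varphi\,d\lambda-\int_{D(\beta)}\varphi\,d\lambda=\frac1n\sum_{i=1}^n\big(\psi(X_i)-E\psi(X_1)\big)+R_n,$$

*where $R_n=o_P(n^{-1/2})$ and $R_n=o(a_n)$ a.s. Hence the left side obeys the central limit theorem and the law of the iterated logarithm, with variance $\operatorname{Var}\psi(X_1)\ge0$. Its bootstrap distribution, scaled by $\sqrt n$, converges weakly in probability to the same normal law.*

*(ii) If $G$ is the centered Gaussian process on halfspaces with covariance $P(H\cap H')-P(H)P(H')$, then*

$$\sqrt n\,\lambda\big(D_n(\beta)\,\triangle\,D(\beta)\big)\to\int|G(H_x)|\,\mu_\beta(dx)\quad\text{in distribution.}$$

**Example 2.1.** Let $P$ be standard normal, $\beta<\frac12$ and $z=\Phi^{-1}(1-\beta)$. Then $D(\beta)=zB$ and $H_x=\{y:y\cdot x>|x|^2\}$. The measure $\mu_\beta$ is surface measure on the sphere of radius $z$, divided by $\Phi'(z)$. At the other extreme, if $P$ has finite support then $\mu_\beta=0$ for almost every $\beta$.

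**Example 2.2.** Exceptional levels cannot be avoided in Theorem 1(i). If $P$ gives mass $\frac12$ to each of two points, then $D(\frac12)$ is the segment joining them, while $D_n(\frac12)$ is one endpoint for every odd $n$.

## 3. Proof of Theorem 1

Let $\mathcal H$ be the class of all open or closed halfspaces. For a bounded function $Z$ on $\mathcal H$, put

$$\|Z\|=\sup_H|Z(H)|,\qquad \operatorname{osc}_Z(\varepsilon)=\sup\{|Z(H)-Z(H')|:P(H\triangle H')\le\varepsilon\}.$$

Let $G_n=\sqrt n(P_n-P)$. The first lemma collects standard facts about the Vapnik–Chervonenkis class $\mathcal H$. For (i) see van der Vaart and Wellner (1996, Sections 2.5, 2.6 and 2.14), for (ii) Giné and Zinn (1990), and for (iii) Kuelbs and Dudley (1980).

**Lemma 3.1.** *(i) $E\|G_n\|$ is bounded by a constant depending only on $d$, and $G_n$ converges weakly to $G$ in $\ell^\infty(\mathcal H)$. In particular, $\operatorname{osc}_{G_n}(\varepsilon)\to0$ in probability as $n\to\infty$ and then $\varepsilon\to0$.*

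*(ii) The bootstrap version of $G_n$ is bounded in probability and has the same equicontinuity property.*

*(iii) Almost surely, $Z_n=(P_n-P)/(\sqrt2\,a_n)$ is relatively compact in $\ell^\infty(\mathcal H)$, and its limit points have the form $H\mapsto\int_Hg\,dP$ with $\int g\,dP=0$ and $\int g^2dP\le1$. In particular, $\limsup\|Z_n\|\le\frac12$ and $\limsup\operatorname{osc}_{Z_n}(\varepsilon)\le\sqrt\varepsilon$.*

Write $\delta_n=\|P_n-P\|$. As in Donoho and Gasko (1992), $|f_n-f|\le\delta_n$, so

$$D(\beta+\delta_n)\subset D_n(\beta)\subset D(\beta-\delta_n).\tag{2}$$

The next lemma passes to outer parallel bodies, a device familiar from the approximation of convex sets (cf. Dudley, 1974).

**Lemma 3.2.** *There is $c_d>0$ such that, for nonempty compact convex sets $K\subset K'$,*

$$\lambda(K'+B)-\lambda(K+B)\ge c_d\min\{\rho(K,K'),1\}^{(d+1)/2}.$$

**Proof.** Let $h$ be the minimum on the right, and assume $h>0$. Choose $x\in K'$ at distance at least $h$ from $K$. For some unit vector $u$, $u\cdot(y-x)\le-h$ for all $y\in K$. The cap $\{y\in x+B:u\cdot(y-x)>1-h\}$ therefore lies in $K'+B$ and misses $K+B$. It contains the interior of a cone of height $h$ and base radius $\sqrt h$. $\square$

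**Proof of Theorem 1.** The first three properties are clear from the definition. The fourth holds because $D_n(1/n)$ is the convex hull of the sample. By Lemma 3.1(iii), $\delta_n\le a_n$ eventually a.s., and then (2) gives

$$D(\beta)\subset D_n^*(\beta)\subset D(\beta-2a_n)\quad\text{for all large }n.\tag{3}$$

Since $\bigcap_{s>0}D(\beta-s)=D(\beta)$, strong consistency follows.

Let $V(\beta)=\lambda(D(\beta)+B)$, which is zero when $D(\beta)$ is empty. This function is monotone, hence differentiable almost everywhere. At a point of differentiability $\beta<\max f$, Lemma 3.2 gives

$$\rho\big(D(\beta-s),D(\beta+s)\big)=O\big(s^{2/(d+1)}\big)\quad\text{as }s\downarrow0.$$

For $\beta>\max f$, both sets are empty when $s$ is small. Now (i) follows from (2), (3) and $\delta_n=O_P(n^{-1/2})$.

For (ii), all the regions lie in $B$, so (2) remains true with the convention $D(\beta)=B$ for $\beta\le0$. For $0<\beta\le1/(d+1)$,

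$$\rho(D_n(\beta),D(\beta))^{(d+1)/2}\le C\,[V(\beta-\delta_n)-V(\beta+\delta_n)],$$

with $C$ depending only on $d$. Indeed, the distance is at most $2$, so this follows from Lemma 3.2 if $D(\beta+\delta_n)\ne\emptyset$; otherwise the bracket is at least $\lambda(B)$. The integral of the bracket over $\beta$ is at most $2\delta_n\lambda(2B)$. Take expectations, and apply Lemma 3.1(i) and Jensen's inequality. $\square$

## 4. Proof of Theorem 2

The essential part of the mass will be placed near $d$ parallel lines. The mass below a hyperplane is then a sum of $d$ terms, one for each line, and these can be prescribed digit by digit. The digits imitate lattice points on a paraboloid, a classical source of convex polytopes with many vertices (cf. Jarník, 1926; Andrews, 1963).

Put

$$t_0=\min\Big\{\frac{\beta_0}2,\ \frac1{16(2^{d-1}+d)}\Big\},\qquad h_0=\frac1d,\qquad b_0=1.$$

Let $m_1,m_2,\dots\ge8$ be integers, to be chosen later, and for $k\ge1$ let

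$$b_k=8m_kb_{k-1},\quad W_k=3(d-1)b_km_k,\quad M_k=m_k^{d-1},\quad t_k=\frac{t_{k-1}}{M_kW_k},\quad h_k=\frac{h_{k-1}}{16W_k}.$$

When $m_1,\dots,m_{k-1}$ are held fixed,

$$t_k=\text{const}\cdot m_k^{-(d+1)},\qquad h_k=\text{const}\cdot m_k^{-2}.\tag{4}$$

An *array* $j=(j_{ik})$ has $d$ rows and one column for each *stage* $k\ge1$. Its entries are integer digits, with $0\le j_{ik}\le m_k$ for $i<d$ and $0\le j_{dk}\le2W_k$. For $i<d$ define the integers

$$p_{ik}=b_k\Big(1+\sum_{l\le k}\frac{j_{il}}{b_l}\Big),\qquad w_{ik}=p_{ik}^2-(p_{ik}-j_{ik})^2.$$

Note that $p_{ik}-j_{ik}$ depends only on earlier stages. Each row determines a *weight* $u_i$, a *mass* $z_i$ and a *height* $y_i$. For $i<d$ these are

$$u_i=1+\sum_k\frac{j_{ik}}{b_k},\qquad z_i=\sum_kt_k\big(M_kw_{ik}+m_k^{i-1}j_{ik}\big),\qquad y_i=\sum_k2h_kb_kj_{ik},$$

and for the last row they are

$$u_d=1,\qquad z_d=\sum_kt_kM_kj_{dk},\qquad y_d=\sum_kh_kj_{dk}.$$

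The total mass is $\sum_iz_i=\sum_kt_kN_k$, where

$$N_k=M_k\ell_k+q_k,\qquad \ell_k=j_{dk}+\sum_{i<d}w_{ik},\qquad q_k=\sum_{i<d}m_k^{i-1}j_{ik}.$$

Since $m_l/b_l=1/(8b_{l-1})$ and $w_{ik}\le2p_{ik}m_k$,

$$1\le u_i\le\tfrac54,\qquad 0\le b_ku_i-p_{ik}\le\tfrac14,\qquad \sum_{i<d}w_{ik}\le\tfrac56W_k.\tag{5}$$

Also $q_k\le2M_k$. So stage $l$ contributes at most $3M_lW_lt_l=3t_{l-1}$ to $\sum_iz_i$, and at most $3W_lh_l=\frac3{16}h_{l-1}$ to $\sum_iu_iy_i$. Here the weights are regarded as fixed, and may come from a different array. Summing over $l>k\ge0$ gives:

$$\text{the stages after }k\text{ contribute less than }4t_k\text{ to }\textstyle\sum_iz_i\text{, and at most }h_k/4\text{ to }\sum_iu_iy_i.\tag{6}$$

Quantities belonging to a second array $j'$ are marked with primes.

**Lemma 4.1.** *For every $\gamma\in[\frac43t_0,2t_0]$ there is an array $j$, with $\sum_iz_i=\gamma$ and no digit at its maximum, which has the following property. If $j'\ne j$ satisfies $\sum_iz_i'\le\gamma$ and first differs from $j$ at stage $k$, then*

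$$\sum_iu_iy_i'\le\sum_iu_iy_i-h_k/4.$$

**Proof.** The number $T=\sum_{k\ge1}t_kM_kW_k=\sum_{k\ge0}t_k$ lies in $[t_0,\frac43t_0]$, so $\gamma-T\in[0,t_0]$. The mixed-radix expansion of $\gamma-T$ gives

$$\gamma=\sum_kt_kN_k,\qquad M_kW_k\le N_k<2M_kW_k,$$

with integers $N_k$. Write $N_k=M_k\ell_k+q_k$, where $W_k\le\ell_k<2W_k$ and $0\le q_k<M_k$. Let $j_{1k},\dots,j_{d-1,k}$ be the base-$m_k$ digits of $q_k$, and let $j_{dk}=\ell_k-\sum_{i<d}w_{ik}$. By (5), $0<j_{dk}<2W_k$. This defines $j$.

Now take $j'$ as in the statement, and put $\Delta_i=j_{ik}'-j_{ik}$ for $i<d$. Since $w_{ik}'-w_{ik}=2p_{ik}\Delta_i+\Delta_i^2$, stage $k$ contributes $h_k\Sigma$ to $\sum_iu_i(y_i'-y_i)$, where

$$\Sigma=\ell_k'-\ell_k-\sum_{i<d}\Delta_i^2+2\sum_{i<d}(b_ku_i-p_{ik})\Delta_i\ \le\ \ell_k'-\ell_k-\frac12\sum_{i<d}\Delta_i^2.$$

The inequality uses (5) and the fact that the $\Delta_i$ are integers.

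If $\ell_k'\le\ell_k$, then either $\ell_k'<\ell_k$ or some $\Delta_i\ne0$, so $\Sigma\le-\frac12$.

Suppose instead that $\ell_k'>\ell_k$. By (6), $\sum_iz_i'\le\gamma$ implies $N_k'\le N_k+3$. This forces $\ell_k'=\ell_k+1$, $q_k'\le2$ and $q_k\ge M_k-3$. Hence $j_{1k}'\le2$ and $j_{1k}\ge m_k-3$, so $|\Delta_1|\ge3$, and again $\Sigma\le-\frac12$.

By (6), the later stages add at most $h_k/4$. $\square$

The distributions are now constructed. Write points of $\mathbb R^d$ as $(v,s)\in\mathbb R^{d-1}\times\mathbb R$. Let $v_1,\dots,v_{d-1}$ be the coordinate vectors of $\mathbb R^{d-1}$, and let $v_d=0$. The vertical line through $v_i$ is called *line $i$*.

Both $z_i$ and $y_i$ are continuous functions of row $i$. Raising the digit at stage $k$ increases their terms at that stage by at least $8t_k$ and $h_k$ respectively. So by (6) both are strictly increasing in lexicographic order.

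The possible values of $y_i$ form a Cantor set $Y_i\subset[0,1/(4d)]$. Each gap of $Y_i$ separates two rows of the form

$$(\dots,a,\max,\max,\dots)\quad\text{and}\quad(\dots,a+1,0,0,\dots).$$

The gap has *order $l$* if the digit $a$ is at stage $l$, and its length is then at least $\frac34h_l$. The half-line above $Y_i$ is called the gap of order $0$. For every $l\ge0$, the row at the lower end of a gap of order $l$ has a maximal digit at stage $l+1$.

Put $\theta_l=h_{l+1}/(16d)$. To a gap of order $l$ in $Y_i$, with lower end $y$, attach the open *diamond*

$$\{(v,s):\ y+5|v-v_i|<s<y+\theta_l-5|v-v_i|\}.$$

If $A$ is affine and $|\nabla A|\le5$, the halfspace $\{s\le A(v)\}$ contains this diamond when $A(v_i)\ge y+\theta_l$, and misses it when $A(v_i)\le y$.

Three measures are needed.

(a) For each gap of positive order, take the difference between the values of $z_i$ at its two ends, and spread this mass uniformly over its diamond. Call the resulting measure $\pi$. Its total mass $|\pi|$ is less than $4t_0$. The range of $z_i$ is Lebesgue-null, because it is covered by $\prod_{l\le k}(2W_l+1)$ intervals of length $4t_k$, and $2W_l+1\le\frac38M_lW_l$. Consequently, for every row,

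$$\text{the diamonds of line }i\text{ below height }y_i\text{ have total }\pi\text{-mass }z_i.\tag{7}$$

(b) The *heavy sets* are the $d$ diamonds of order $0$ and the $2^{d-1}$ unit balls centered at $(\pm3,\dots,\pm3,3)$. Let $\nu$ be the probability measure which gives them equal masses and is uniform on each. Each has $\nu$-mass at least $16t_0$.

(c) Choose $\eta\in(0,1)$ with $(1-\eta)/2+\frac74\eta t_0=\beta_0$. Let $S$ be the uniform distribution on the two balls of radius $R/10$ centered at $(0,\pm R)$. Take $R=R(d,\beta_0)$ so large that these balls miss the sets in (a) and (b), and that:

- $S\{s\le A(v)\}=\frac12$ whenever $|\nabla A|\le5$ and $|A|\le4$ at some point of $[0,1]^{d-1}$;
- $S(H)\ge\frac12-\eta t_0$ for every closed halfspace $H$ meeting $[-1,1]^d$.

The second condition can be met because $S$ is symmetric and gives mass $O(1/R)$ to slabs of bounded width.

Define the interval $J$ and the absolutely continuous distributions $P_\sigma$, $\sigma\in[1,\frac98]$, by

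$$J=\Big\{\frac{1-\eta}2+\eta\alpha:\ \tfrac32t_0\le\alpha\le2t_0\Big\},\qquad P_\sigma=(1-\eta)S+\eta\big[\sigma\pi+(1-\sigma|\pi|)\nu\big].$$

Write $D_\sigma$ for the quantile regions of $P_\sigma$.

**Lemma 4.2.** *If $\beta\in J$, $k\ge1$ and $\sigma'-\sigma\ge5t_k/t_0$, then*

$$\rho(D_\sigma(\beta),D_{\sigma'}(\beta))\ge h_k/(64d).$$

**Proof.** Write $\beta=(1-\eta)/2+\eta\alpha$. Then $\alpha/\sigma-\alpha/\sigma'\ge t_0(\sigma'-\sigma)\ge5t_k$. So $\gamma=\alpha/\sigma'+4t_k$ satisfies $\frac43t_0\le\gamma<\alpha/\sigma\le2t_0$. Take the array $j$ of Lemma 4.1, and put

$$U=\sum_iu_i\le2d,\qquad v^0=\frac1U\sum_iu_iv_i,\qquad s^0=\frac1U\Big(\sum_iu_iy_i-\frac{h_k}{16}\Big),\qquad x=(v^0,s^0).$$

Then $v^0\in[0,1]^{d-1}$ and $|s^0|\le1$. It will be shown that $x$ is far from $D_\sigma(\beta)$ but belongs to $D_{\sigma'}(\beta)$.

Let $A_0$ be the affine function with $A_0(v_i)=y_i$ for all $i$, and let $H_0=\{s\le A_0(v)\}$. All coefficients of $A_0$ have absolute value at most $1/(4d)$. Thus $|\nabla A_0|\le\frac14$, and $H_0$ misses the heavy sets. By (7),

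$$P_\sigma(H_0)=(1-\eta)/2+\eta\sigma\gamma<\beta,$$

so $H_0$ misses $D_\sigma(\beta)$. The point $x$ lies a vertical distance $h_k/(16U)$ below the boundary of $H_0$. Hence $H_0$ contains the ball of radius $h_k/(64d)$ about $x$.

Now let $H$ be any closed halfspace containing $x$. It remains to show that $P_{\sigma'}(H)\ge\beta$. If $H$ contains a heavy set, then, since $1-\sigma'|\pi|\ge\frac12$,

$$P_{\sigma'}(H)\ge(1-\eta)\big(\tfrac12-\eta t_0\big)+8\eta t_0>\beta.$$

Assume therefore that $H$ contains no heavy set. Choose a point outside $H$ in each heavy ball. The convex hull of these points misses $H$, and it contains a point of height between $2$ and $4$ above each $v\in[-2,2]^{d-1}$. Since $x\in H$, it follows that $H=\{s\le A(v)\}$ for an affine $A$ with $A<4$ on that cube and $A(v^0)\ge-1$. Thus $|\nabla A|\le5$ and $S(H)=\frac12$.

Define an array $j'$ row by row.

- If $A(v_i)\in(y,y+\theta_l)$, where $y$ is the lower end of a gap of order $l\ge0$ in $Y_i$, take the row with $y_i'=y$. Call this *rounding down*.
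- Otherwise take the row for which $y_i'$ is the least point of $Y_i$ with $y_i'\ge A(v_i)$. Such a point exists because $H$ does not contain the diamond of order $0$.

In both cases $H$ contains all diamonds of line $i$ below $y_i'$. By (7), $\pi(H)\ge\sum_iz_i'$.

Suppose that $\sum_iz_i'<\gamma-4t_k$. By (6), $j'$ first differs from $j$ at some stage $\kappa\le k$. If row $i$ was rounded down in a gap of order $l$, then $j'_{i,l+1}$ is maximal, whereas $j$ has no maximal digit. In that case $\kappa\le l+1$, and so $\theta_l\le h_\kappa/(16d)$. Thus $A(v_i)\le y_i'+h_\kappa/(16d)$ for every $i$, and Lemma 4.1 gives

$$UA(v^0)=\sum_iu_iA(v_i)\le\sum_iu_iy_i-\frac{h_\kappa}4+\frac{h_\kappa}8<Us^0.$$

This contradicts $x\in H$. Therefore $\pi(H)\ge\gamma-4t_k=\alpha/\sigma'$, and $P_{\sigma'}(H)\ge\beta$. $\square$

**Lemma 4.3.** *There is $C=C(d,\beta_0)$ such that, for every estimator, all $n,k\ge1$ and all $\beta\in J$,*

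$$\int_1^{9/8}P_\sigma^n\Big(\rho(\hat D_n(\beta),D_\sigma(\beta))<\frac{h_k}{128d}\Big)\,d\sigma\le C\,t_k\sqrt n.$$

**Proof.** Fix the sample. By Lemma 4.2 and the triangle inequality, the set of $\sigma$ for which the event occurs has diameter at most $5t_k/t_0$. By Fubini's theorem, the left side is at most $5t_k/t_0$ times the integral of the maximized likelihood (the normalizing constant of Shtarkov, 1987).

The measures $S,\pi,\nu$ are mutually singular, and the number $N\le n$ of observations not drawn from $S$ has a law independent of $\sigma$. Given $N$, the likelihood depends on $\sigma$ only through the binomial number of observations drawn from $\pi$. The integral of the maximized likelihood is therefore at most

$$E\sum_{i=0}^N\binom Ni\max_{0\le p\le1}p^i(1-p)^{N-i}.$$

By Stirling's formula, the terms with $0<i<N$ are $O\big(\sqrt{N/(i(N-i))}\big)$. Hence the sum is $O(\sqrt n)$. $\square$

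**Proof of Theorem 2.** All the $P_\sigma$ are supported in a ball whose radius depends only on $d$ and $\beta_0$. Rescaling that ball to $B$ changes only constants.

For (i), choose $n_k$ and $m_k$ inductively. Given $m_1,\dots,m_{k-1}$ and any $n$, let $m_k\ge8$ be the least integer for which $t_k\sqrt n\le2^{-k}$. By (4), $h_k\ge c_kn^{-1/(d+1)}$, with $c_k>0$ independent of $n$. By the hypothesis on $r_n$, one can therefore take $n=n_k>n_{k-1}$ with $h_k\ge k\,r_{n_k}$.

Apply Lemma 4.3 with $n=n_k$, integrate over $\beta\in J$, and sum over $k$. The result is finite. Hence, for almost every $\sigma$,

$$\sum_kP_\sigma^{n_k}\Big(\rho(\hat D_{n_k}(\beta),D_\sigma(\beta))<\frac{k\,r_{n_k}}{128d}\Big)<\infty\quad\text{for almost every }\beta\in J.$$

The Borel–Cantelli lemma gives (i), with $P=P_\sigma$ for any such $\sigma$.

For (ii), let $m_1\ge8$ be the least integer with $Ct_1\sqrt n\le\frac1{16}$, and let $m_k=8$ for $k>1$. By (4), $h_1$ is at least a constant multiple of $n^{-1/(d+1)}$. If $\sigma$ is uniform on $[1,\frac98]$, Lemma 4.3 shows that for each $\beta\in J$ the error is at least $h_1/(128d)$ with probability at least $\frac12$. Integrate over $\beta$, and choose $\sigma$ with at least average risk.

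Lemma 4.3 holds separately for each $\beta$, so $J$ may be replaced by any subinterval. This gives the last assertion. $\square$

## 5. Proof of Theorem 3

For a unit vector $u$, let $H(x,u)=\{y:u\cdot(y-x)>0\}$. Call $u$ *minimal* at $x$ if $P(H(x,u))\le f(x)$.

Suppose that closed halfspaces $H_k\ni x$ satisfy $P(H_k)\to f(x)$, and that their inner unit normals converge to $u$. Every point of $H(x,u)$ then lies in $H_k$ for large $k$, so

$$P(H(x,u)\setminus H_k)\to0,\quad\text{and }u\text{ is minimal at }x.\tag{8}$$

In particular, minimal directions exist. Since $f$ is upper semicontinuous and $P(H(x,u))$ is lower semicontinuous, the pairs $(x,u)$ with $u$ minimal at $x$ form a closed set. Hence the regular points form a Borel set, on which the normal of $H_x$ is continuous.

**Lemma 5.1.** *Lebesgue almost every $x$ either is regular or satisfies $\lambda\{f=f(x)\}>0$.*

**Proof.** If $u$ is minimal at $x$, then $f\le f(x)$ on $H(x,u)$. Suppose that $u\ne u'$ are both minimal at $x$. There is an open cone $\Gamma$, generated by a ball with rational center and radius, such that $u\cdot e>0>u'\cdot e$ for all $e\in\Gamma$. Thus $x$ belongs to

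$$E_\Gamma=\{x:\ f(y)\le f(x)\text{ whenever }y-x\in\Gamma\cup(-\Gamma)\}.$$

If $x,y\in E_\Gamma$ and $y-x\in\Gamma$, then $f(x)=f(y)$. By the Lebesgue density theorem, $E_\Gamma\cap(x+\Gamma)$ has positive outer measure for almost every $x\in E_\Gamma$, and for such $x$, $\lambda\{f=f(x)\}>0$. There are only countably many cones $\Gamma$, so this settles uniqueness.

It remains to show that almost every $x$ satisfies $f(x)\le P(H(x,u))$ for all $u$. Put $P^{(0)}=P$. For $i=0,\dots,d-1$, let $\mathcal F_i$ be the family of $i$-dimensional flats of positive $P^{(i)}$-measure, and let $P^{(i+1)}$ be the restriction of $P^{(i)}$ to the complement of their union. Inductively, $P^{(i)}$ vanishes on flats of dimension less than $i$, and so $\mathcal F_i$ is countable.

For a hyperplane $\Pi$, let $L_\Pi$ be the affine span, possibly empty, of those flats in $\bigcup_i\mathcal F_i$ which lie in $\Pi$. Any other flat in $\mathcal F_i$ meets $\Pi$ in a $P^{(i)}$-null set, and $P^{(d)}(\Pi)=0$. Hence $P(\Pi\setminus L_\Pi)=0$. Each $L_\Pi$ is spanned by finitely many of the flats, so only countably many sets $L_\Pi$ occur. Almost every $x$ lies in none of them.

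Fix such an $x$ and any $u$, and let $\Pi$ be the boundary of $H(x,u)$. Choose $e$ with $e\cdot(y-x)=-1$ for all $y\in L_\Pi$. For small $s>0$, the closed halfspaces $\{y:(u+se)\cdot(y-x)\ge0\}$ contain $x$ and miss $L_\Pi$. Off $\Pi$, their indicators converge to that of $H(x,u)$ as $s\downarrow0$. Therefore $f(x)\le P(H(x,u))$. $\square$

For regular $x$ and $s>0$, put

$$g_x(s)=\sup\{P(H\triangle H_x):\ H\ni x\text{ a closed halfspace},\ P(H)\le f(x)+s\}.$$

The next lemma is a deterministic form of the familiar expansion of depth at a point with a unique minimal halfspace (cf. Massé, 2004).

**Lemma 5.2.** *If $x$ is regular, then $g_x(s)\to0$ as $s\downarrow0$. If moreover $Q$ is a distribution, $t,\varepsilon,C>0$, the function $Z=(Q-P)/t$ satisfies $\|Z\|\le C$, and $g_x(2Ct)\le\varepsilon$, then*

$$|f_Q(x)-f(x)-tZ(H_x)|\le t\operatorname{osc}_Z(\varepsilon).$$

**Proof.** The first claim follows from (8), compactness of the sphere, and the identity

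$$P(H\triangle H_x)=P(H)-f(x)+2P(H_x\setminus H).$$

For the second, let $H\ni x$ be a closed halfspace. If $P(H)\le f(x)+2Ct$, then $Q(H)$ differs from $P(H)+tZ(H_x)$ by at most $t\operatorname{osc}_Z(\varepsilon)$. Otherwise $Q(H)>f(x)+Ct\ge f(x)+tZ(H_x)$. Take the infimum over $H$. $\square$

Fix $\beta_1>0$ and put $\Omega=D(\beta_1)$. It suffices to treat almost every $\beta>\beta_1$. Let $\tau$ be the image of $\lambda|_\Omega$ under $f$. Disintegrate $\lambda|_\Omega=\int\kappa_\beta\,\tau(d\beta)$, with $\kappa_\beta$ carried by $\{f=\beta\}$. Put $\mu_\beta=\tau'(\beta)\kappa_\beta$, where $\tau'$ is the density of the absolutely continuous part of $\tau$. For each Borel set $A\subset\Omega$, Lebesgue's differentiation theorem gives

$$\frac d{d\beta}\lambda(A\cap D(\beta))=-\mu_\beta(A)\quad\text{for almost every }\beta.\tag{9}$$

In the same way (1) holds almost everywhere for a countable dense set of functions in $C(\Omega)$. By uniform approximation and (9) for $A=\Omega$, it then holds for all continuous $\varphi$ outside a single null set of levels.

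For each $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, partition the regular points of $\Omega$, up to a Lebesgue-null set, into countably many Borel sets $A_i$ such that

$$|x-y|\le\varepsilon,\qquad P(H_x\triangle H_y)\le\varepsilon,\qquad g_x(s_i)\le\varepsilon\qquad(x,y\in A_i),\tag{10}$$

for suitable $s_i>0$. This is possible by Lemma 5.2 and the separability of $L^1(P)$. (The sets $\{x:g_x(s)>\varepsilon\}$ are analytic, hence Lebesgue measurable.)

Call $\beta>\beta_1$ *good* if (9) holds at $\beta$ for $\Omega$ and for every set in every one of these partitions, and if $\mu_\beta(\Omega\setminus\bigcup_iA_i)=0$ for each partition. Only countably many level sets of $f$ have positive measure. So by Lemma 5.1, and (9) applied to null sets, almost every $\beta>\beta_1$ is good.

**Lemma 5.3.** *Let $\beta$ be good, and let $\varphi$ be continuous, with bound $M$ and modulus of continuity $\omega$ on $\Omega$. For a distribution $Q$ and $Z=(Q-P)/t$, put*

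$$R^+=\frac1t\int_{D_Q(\beta)\setminus D(\beta)}\varphi\,d\lambda-\int\varphi(x)Z(H_x)^+\mu_\beta(dx).$$

*Define $R^-$ likewise, with $D(\beta)\setminus D_Q(\beta)$ and $Z(H_x)^-$. Then for every $C>0$ and $\varepsilon\in\{1,\frac12,\dots\}$,*

$$|R^\pm|\le\mu_\beta(\Omega)\big[3M\operatorname{osc}_Z(\varepsilon)+2C\omega(\varepsilon)\big]+o(1)$$

*as $t\downarrow0$, uniformly over $Q$ with $\|Z\|\le C$.*

**Proof.** Consider $R^+$; the other case is symmetric. Write $F=D_Q(\beta)\setminus D(\beta)$. Since $|f_Q-f|\le Ct$,

$$F\subset\{\beta-Ct\le f<\beta\},\tag{11}$$

and this set lies in $\Omega$ for small $t$.

Fix $i$ and $x_i\in A_i$, and put $\zeta=Z(H_{x_i})$ and $w=\operatorname{osc}_Z(\varepsilon)\le2C$. Once $2Ct\le s_i$, Lemma 5.2 and (10) give $|f_Q-f-t\zeta|\le2tw$ on $A_i$. Hence

$$A_i\cap\{\beta-t(\zeta-2w)\le f<\beta\}\ \subset\ A_i\cap F\ \subset\ A_i\cap\{\beta-t(\zeta+2w)\le f<\beta\}.$$

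By (9) and (11), it follows that

$$\big|t^{-1}\lambda(A_i\cap F)-\zeta^+\mu_\beta(A_i)\big|\le2w\mu_\beta(A_i)+o(1),\qquad t^{-1}\lambda(A_i\cap F)\le C\mu_\beta(A_i)+o(1).$$

On $A_i$, $|\varphi-\varphi(x_i)|\le\omega(\varepsilon)$ and $|Z(H_x)-\zeta|\le w$. So the contribution of $A_i$ to $R^+$ is at most

$$\mu_\beta(A_i)[3Mw+2C\omega(\varepsilon)]+o(1)$$

in absolute value. Sum this over $i\le I$. The remaining set $A=\Omega\setminus\bigcup_{i\le I}A_i$ satisfies (9) by subtraction, so by (11) it contributes at most $2CM\mu_\beta(A)+o(1)$. Finally, $\mu_\beta(A)\to0$ as $I\to\infty$. $\square$

**Proof of Theorem 3.** Fix a good $\beta$ at which (1) holds. Apply Lemma 5.3 with $Q=P_n$ and $t=n^{-1/2}$. Let $n\to\infty$, then $\varepsilon\to0$, then $C\to\infty$. By Lemma 3.1(i), $R^+$ and $R^-$ tend to zero in probability. By Fubini's theorem,

$$\int\varphi(x)G_n(H_x)\,\mu_\beta(dx)=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi(X_i)-E\psi(X_1)\big).$$

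Thus $\sqrt n\,R_n=R^+-R^-=o_P(1)$. Taking instead $t=\sqrt2\,a_n$ and using Lemma 3.1(iii) gives $R_n=o(a_n)$ a.s. Since $\psi$ is bounded, the classical central limit theorem and law of the iterated logarithm apply to the linear term.

For the bootstrap, apply Lemma 5.3 with $t=n^{-1/2}$ and $Q$ the empirical distribution of the bootstrap sample, using Lemma 3.1(i) and (ii). Subtract the expansion for $P_n$. What remains is the centered bootstrap mean of $\psi$ plus $o_P(n^{-1/2})$, and the bootstrap central limit theorem for a bounded variable completes (i).

For (ii), add the two expansions with $\varphi=1$ to obtain

$$\sqrt n\,\lambda\big(D_n(\beta)\triangle D(\beta)\big)=\int|G_n(H_x)|\,\mu_\beta(dx)+o_P(1),$$

and apply the continuous mapping theorem. $\square$

## References

Andrews, G.E. (1963), A lower bound for the volume of strictly convex bodies with many boundary lattice points, *Trans. Amer. Math. Soc.* **106**, 270–279.

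Bolte, J., A. Daniilidis, O. Ley and L. Mazet (2010), Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.* **362**, 3319–3363.

Brunel, V.-E. (2019), Concentration of the empirical level sets of Tukey's halfspace depth, *Probab. Theory Related Fields* **173**, 1165–1196.

Donoho, D. and M. Gasko (1992), Breakdown properties of location estimates based on halfspace depth and projected outlyingness, *Ann. Statist.* **20**, 1803–1827.

Dudley, R.M. (1974), Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* **10**, 227–236.

Dyckerhoff, R. (2016), Convergence of depths and depth-trimmed regions, arXiv:1611.08721.

Gilat, D. and T.P. Hill (1996), Strongly-consistent, distribution-free confidence intervals for quantiles, *Statist. Probab. Lett.* **29**, 45–53.

Giné, E. and J. Zinn (1990), Bootstrapping general empirical measures, *Ann. Probab.* **18**, 851–869.

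Ilienko, A., I. Molchanov and R. Turin (2023), Strong limit theorems for empirical halfspace depth trimmed regions, arXiv:2308.11393.

Jarník, V. (1926), Über die Gitterpunkte auf konvexen Kurven, *Math. Z.* **24**, 500–518.

Kuelbs, J. and R.M. Dudley (1980), Log log laws for empirical measures, *Ann. Probab.* **8**, 405–418.

Massé, J.-C. (2004), Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean, *Bernoulli* **10**, 397–419.

Nolan, D. (1992), Asymptotics for multivariate trimming, *Stochastic Process. Appl.* **42**, 157–169.

Rousseeuw, P.J. and I. Ruts (1999), The depth function of a population distribution, *Metrika* **49**, 213–244.

Shtarkov, Yu.M. (1987), Universal sequential coding of single messages, *Problems Inform. Transmission* **23**, 175–186.

Tukey, J.W. (1975), Mathematics and the picturing of data, *Proc. International Congress of Mathematicians (Vancouver, 1974)*, Vol. 2, pp. 523–531.

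van der Vaart, A. and J. Wellner (1996), *Weak Convergence and Empirical Processes* (Springer, New York).
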